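# The minimax cost of averaging Poisson regression coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how much Kullback-Leibler (KL) loss must be paid for not knowing the best weights when the coefficients of Poisson regressions are averaged. We take $S$ given candidates, such as fits to an independent sample. We assume only that the counts are independent Poisson variables and that each candidate predicts at most $N$ events in total. For $S\ge3$ and $N\ge1$, the minimax excess loss has order $S\log(1+N/S)+\log S$. For fixed odd $S$ it equals $\{(S-1)/(2e)+o(1)\}\log N$. It is half as large when every candidate predicts exactly $N$ events and the true total is within $\sqrt N\log N$ of $N$. For even $S\ge4$ we only bound these constants. For every fixed $S$, the least penalty that turns the minimized weight choice criterion into an upper bound on the unbiased criterion of some estimator is, in the worst case, $\{\lfloor (S-1)/2\rfloor+o(1)\}\log N$.

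**JEL Classification:** C13, C25, C52

**Keywords:** Kullback-Leibler loss; Minimax regret; Model averaging; Poisson regression; Stein-Chen identity

## 1 Introduction

Forecasts of patents, claims and other counts often come from several competing Poisson regressions. Zou, Wang, Zhang and Zou (2022) combine such regressions by averaging their coefficients, with weights that minimize an unbiased estimate of KL risk. They prove asymptotic optimality when the covariates, coefficients and information matrices are suitably bounded and the best attainable loss grows faster than the square root of the sample size.

Their average has an unusual feature. A Poisson regression with an intercept reproduces the total count of the sample on which it is fitted. An average of coefficients does not. It predicts a weighted geometric mean, so its total falls short of the candidates' common total, possibly by almost all of it. We ask whether the candidates' totals alone control the cost of choosing the weights, and what that cost is.

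For $S$ given candidates that each predict at most $N$ events, we show that the cost is finite with no condition on the design, the coefficients, the number of observations or the true means. For fixed odd $S$, the minimax excess loss over the best average is
$$\Big\{\frac{S-1}{2e}+o(1)\Big\}\log N .$$
Odd $S$ includes the case of $S=2^p-1$ candidates. In a regular, correctly specified problem, estimating $S-1$ weights costs about $(S-1)/2$. The shortfall in the total is essential to our bound. If the averages are rescaled to restore it, the minimax cost becomes infinite once $S\ge3$.

There are two related streams of work. The first studies aggregation under KL loss. Rigollet (2012), the closest paper, obtains an excess loss of order $\min\{S,\sqrt{n\log S}\}$ for convex combinations of natural parameters with $n$ observations. His constants depend on boundedness and curvature assumptions. For logistic loss, the improper estimators of Foster et al. (2018) and Mourtada and Gaïffas (2022) greatly weaken the dependence on such bounds but do not remove it. Neyman and Roughgarden (2023) learn normalized geometric pools with unbounded losses, assuming calibrated experts.

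The second stream gives finite-sample results for a single model. Baraud and Chen (2022) cover Poisson regression with any design, in a Hellinger-type loss and with a leading constant above one. Lerasle and Roche (2026) study the Poisson maximum likelihood estimator under Gaussian design. Chardon et al. (2026) find the worst-case order of the logistic likelihood ratio. We know of no earlier determination of the order or the constant in our problem.

We make two contributions. First, we find the order of the minimax cost uniformly in $S\ge3$ and $N\ge1$. The upper bound combines a bracketing argument with the progressive mixture rule of Barron (1987), Yang (2000) and Catoni (2004).

Second, and mainly, we find leading constants for fixed $S$. Small weights act as cut-offs, so that learning them resembles learning a box from points inside it (Blumer et al., 1989). The expensive events are those that move two sides of the box at once. We pair the sides by a fractional stable matching (Tan, 1991; Aharoni and Fleiner, 2003) and show that each pair costs at most $e^{-1}\log N$, to first order. We also borrow the add-one-observation estimator of Mourtada and Gaïffas (2022). The rounding down of half the dimension in Theorem 3 has a familiar analogue in counts of maximal empty boxes (Boissonnat et al., 1998).

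Section 2 states the problem, Section 3 gives the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model setup and estimation

### 2.1 Averaging given candidates

We observe independent counts $y_i\sim\mathrm{Poisson}(\mu_i)$, $i=1,\dots,n$, with unknown $\mu\in[0,\infty)^n$. Write $|v|=\sum_iv_i$ and $v(A)=\sum_{i\in A}v_i$. Products and inequalities between vectors are coordinatewise.

Candidate $s\in\{1,\dots,S\}$ predicts $\mu_{si}=\exp(x_i^{\mathrm T}\beta_s)$. The covariates are unrestricted, so $\mu_1,\dots,\mu_S$ are arbitrary positive vectors, which we regard as fixed. For $w$ in the unit simplex, the averaged coefficient $\sum_sw_s\beta_s$ predicts
$$\mu(w)=\prod_s\mu_s^{w_s}\le\sum_sw_s\mu_s .$$

Put $L_y(f)=|f|-\sum_iy_i\log f_i$. The KL loss of a prediction $f$ is $\mathrm{KL}(\mu,f)=L_\mu(f)-L_\mu(\mu)$. An estimator is any map $\delta$ from count vectors to positive vectors. The minimax cost of choosing the weights is
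$$\mathcal R(S,N)=\sup_{n,\ |\mu_1|,\dots,|\mu_S|\le N}\ \inf_\delta\ \sup_\mu\Big\{E\,\mathrm{KL}(\mu,\delta(y))-\min_w\mathrm{KL}(\mu,\mu(w))\Big\}.$$

Candidates fitted with an intercept to an independent copy of $y$ share a total that is close to $|\mu|$. We therefore define $\mathcal R_c(S,N)$ in the same way, under the restrictions
$$|\mu_1|=\dots=|\mu_S|=N,\qquad \big||\mu|-N\big|\le\sqrt N\log N .$$

### 2.2 The criterion of an arbitrary estimator

Let $e_i$ be the $i$th unit vector. Apart from terms that do not involve the estimator, the criterion of Zou et al. (2022) is
$$\mathcal C_\delta(y)=|\delta(y)|-\sum_iy_i\log\delta_i(y-e_i),$$
where terms with $y_i=0$ vanish. It rests on the identity $E[y_i\psi(y-e_i)]=\mu_iE\psi(y)$ (Chen, 1975; Hudson, 1978). This identity requires no smoothness of the estimator, as Oliveira et al. (2022) emphasize.

**Lemma 1** *Suppose that $\mathcal C_\delta(y)\le L_y(f)+r$ for all $y$, where $f$ is a positive vector. Then $E\,\mathcal C_\delta(y)=E L_\mu(\delta(y))$, and hence $E\,\mathrm{KL}(\mu,\delta(y))\le \mathrm{KL}(\mu,f)+r$, for every $\mu$.*

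Proof. See Appendix A.1.

For given candidates, the weight choice criterion is $L_y(\mu(w))$. Its minimum over $w$ ignores the cost of minimizing. The least penalty that accounts for this cost on every data set is
$$\mathcal P(S,N)=\sup_{n,\ |\mu_1|,\dots,|\mu_S|\le N}\ \inf_\delta\ \sup_y\Big\{\mathcal C_\delta(y)-\min_wL_y(\mu(w))\Big\}.$$
By Lemma 1, $0\le\mathcal R\le\mathcal P$.

## 3 Minimax properties

### 3.1 The order of the cost

**Theorem 1** *For all $S\ge1$ and $N>0$,*
$$\mathcal P(S,N)\le\min\{7S+2S\log(1+N/S),\ N+\log S\}.$$
*For $S\ge3$ and $N\ge1$, both $\mathcal R(S,N)$ and $\mathcal P(S,N)$ lie between two positive absolute multiples of $S\log(1+N/S)+\log S$.*

Proof. See Appendix A.2.

The theorem gives a finite-sample guarantee for fitted regressions. Assign each event at random to one of two halves, which are then independent Poisson vectors with mean $\mu/2$. Obtain positive fits from the first half, with totals at most one more than its count. Apply the estimator of Theorem 1 to the second half, and double the result. By Jensen's inequality, its risk is at most
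$$E\min_w\mathrm{KL}(\mu,2\mu(w))+14S+4S\log\{1+(1+|\mu|/2)/S\}.$$

### 3.2 The leading constants

In this subsection $S\ge2$ is fixed and $N\to\infty$.

**Theorem 2** *We have*
$$\frac1e\Big\lfloor\frac{S-1}2\Big\rfloor\le\liminf\frac{\mathcal R(S,N)}{\log N}\le\limsup\frac{\mathcal R(S,N)}{\log N}\le\frac{S-1}{2e}.$$
*In particular, $\mathcal R(S,N)/\log N\to(S-1)/(2e)$ for odd $S$.*

**Theorem 3** *We have $\mathcal P(S,N)/\log N\to\lfloor(S-1)/2\rfloor$.*

Proofs. See Appendix A.3.

The lower bound in Theorem 2 holds even when the true mean is one of the averages. For odd $S$, arbitrary misspecification of the mean therefore adds nothing to the leading term. For odd $S\ge3$, a guarantee proved by bounding the unbiased criterion on every data set loses a factor of exactly $e$ in the limit. Theorem 3 also shows that the logarithm first appears with three candidates, since $\mathcal R(2,N)\le\mathcal P(2,N)=o(\log N)$.

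**Theorem 4** *We have*
$$\frac1{2e}\Big\lfloor\frac{S-1}2\Big\rfloor\le\liminf\frac{\mathcal R_c(S,N)}{\log N}\le\limsup\frac{\mathcal R_c(S,N)}{\log N}\le\frac{S-1}{4e}.$$
*In particular, $\mathcal R_c(S,N)/\log N\to(S-1)/(4e)$ for odd $S$.*

Proof. See Appendix A.4.

The constant halves because an average that loses many more than $\sqrt N$ events can now be beaten by rescaling it.

### 3.3 Other ways of averaging

The following elementary comparisons explain the formulation of the problem.

**Proposition 1** *Let $N\ge1$.*

*(i) If $\delta(y)$ must have the form $\mu(\widehat w(y))$, the minimax cost is infinite for $S\ge2$.*

*(ii) If the benchmark $\mu(w)$ is replaced by $N\mu(w)/|\mu(w)|$, the minimax cost is infinite for $S\ge3$.*

*(iii) If the benchmark is replaced by $\sum_sw_s\mu_s$, the minimax cost is at most $S$.*

Proof. See Appendix A.5.

By (i), every rule that merely chooses weights needs further conditions, and our estimators must leave the family of averages. By (iii), the factor $\log N$ comes from averaging coefficients instead of means. The estimator in (iii) is a Poisson version of the mixture of Cover (1991), and we claim no novelty for it.

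## 4 Conclusion

For given candidates and Poisson counts, a bound on the candidates' totals is enough to compete with the best average of their coefficients. We have found the order of the cost for $S\ge3$ and its leading constant for fixed odd $S$.

Several questions remain. For even $S\ge4$, the bounds in Theorems 2 and 4 do not meet. Our estimators are not designed for computation. The lower bounds use covariates on very different scales, and we do not claim that those candidates arise as maximum likelihood fits to an earlier sample. Finally, we have not treated candidates fitted to the same events that are used to combine them.

## References

R. Aharoni and T. Fleiner. On a lemma of Scarf. *Journal of Combinatorial Theory, Series B*, 87:72–80, 2003.

Y. Baraud and J. Chen. Robust estimation of a regression function in exponential families. arXiv:2011.01657, 2022.

A. R. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 85–91. Springer, 1987.

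A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

J.-D. Boissonnat, M. Sharir, B. Tagansky, and M. Yvinec. Voronoi diagrams in higher dimensions under certain polyhedral distance functions. *Discrete and Computational Geometry*, 19:485–519, 1998.

O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

L. H. Y. Chen. Poisson approximation for dependent trials. *Annals of Probability*, 3:534–545, 1975.

T. M. Cover. Universal portfolios. *Mathematical Finance*, 1:1–29, 1991.

D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. *Conference on Learning Theory*, 2018.

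H. M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. *Annals of Statistics*, 6:473–484, 1978.

M. Lerasle and A. Roche. Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757, 2026.

M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory*, 56:2699–2713, 2010.

J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, 23(31):1–49, 2022.

E. Neyman and T. Roughgarden. No-regret learning with unbounded losses: The case of logarithmic pooling. *Advances in Neural Information Processing Systems*, 2023.

N. L. Oliveira, J. Lei, and R. J. Tibshirani. Unbiased test error estimation in the Poisson means problem via coupled bootstrap techniques. arXiv:2212.01943, 2022.

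P. Rigollet. Kullback-Leibler aggregation and misspecified generalized linear models. *Annals of Statistics*, 40:639–665, 2012.

J. J. M. Tan. A necessary and sufficient condition for the existence of a complete stable matching. *Journal of Algorithms*, 12:154–178, 1991.

Y. Yang. Mixing strategies for density estimation. *Annals of Statistics*, 28:75–87, 2000.

J. Zou, W. Wang, X. Zhang, and G. Zou. Optimal model averaging for divergent-dimensional Poisson regressions. Manuscript dated February 16, 2022.

## Appendix

We view a count vector $y$ as a collection of $|y|$ events. Suppose that the events are assigned independently to groups, and that one group has probability $t$ and count vector $Z$. For any function $\psi$ of the grouped counts,
$$E_y[Z_i\,\psi(\dots,Z-e_i,\dots)]=t\,y_i\,E_{y-e_i}\psi .\tag{A.1}$$
This follows by summing over the $y_i$ events at observation $i$.

### A.1 Lemmas

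**Proof of Lemma 1.** Let $A_k=\max\{1,\max_{|y|\le k}|\delta(y)|\}$. The hypothesis gives $A_k\le c(1+k)+k\log A_k$ for some $c$, so $A_k=O(k^2)$. Thus $|\delta|$ and the positive parts of the $\log\delta_i$ are integrable. Apply the Stein-Chen identity separately to positive and negative parts. □

**Lemma 2** *Let $g_l$ be finitely many positive vectors, with weights $\pi_l>0$ and $\sum_l\pi_l\le1$. Some estimator satisfies $\mathcal C_\delta(y)\le L_y(g_l)+\log(1/\pi_l)$ for all $y$ and $l$.*

**Proof.** Give the events independent uniform times in $[0,1]$, and let $Z_t$ count those up to time $t$. Define
$$W(t,z)=\sum_l\pi_le^{-t|g_l|}\prod_ig_{li}^{z_i},\qquad \lambda_i(t,z)=\frac{W(t,z+e_i)}{W(t,z)},\qquad \delta(y)=E_y\int_0^1\lambda(t,Z_t)\,dt .$$
The process $\log W(t,Z_t)$ has drift $-|\lambda(t,Z_t)|$. At an event at observation $i$ it jumps by $\log\lambda_i(t,Z_{t-})$. By Jensen's inequality, the expected jump is at most $\log\delta_i(y-e_i)$. Hence
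$$\mathcal C_\delta(y)\le\log W(0,0)-\log W(1,y)\le L_y(g_l)+\log(1/\pi_l).\qquad\square$$

Call $\mathcal F=\{ge^v:v\in\mathcal V\}$ a *bounded family* if $g$ is a positive vector and $\mathcal V$ is a compact convex subset of $[-S,S]^n$ whose span has dimension at most $S$. Put $r_S=Se^{2S}$.

**Lemma 3** *For a bounded family $\mathcal F$, some estimator satisfies $\mathcal C_\delta(y)\le L_y(f)+r_S$ for all $y$ and all $f\in\mathcal F$.*

**Proof.** Let $\widehat f(y)$ minimize $L_y$ over $\mathcal F$, and set $\delta_i(y)=\widehat f_i(y+e_i)$. Then
$$\mathcal C_\delta(y)=L_y(\widehat f(y))+\sum_i\{\widehat f_i(y+e_i)-\widehat f_i(y)\}.$$
Fix $i$, and let $\Delta=\log\widehat f(y+e_i)-\log\widehat f(y)$. Adding the two first-order inequalities gives $e^{-S}\sum_jg_j\Delta_j^2\le\Delta_i$.

Let $h_i$ be the maximum of $v_i^2$ over $v$ in the span of $\mathcal V$ with $\sum_jg_jv_j^2\le1$. Then $0\le\Delta_i\le e^Sh_i$, so the $i$th summand is at most $e^{2S}g_ih_i$. Finally, $\sum_ig_ih_i$ is the dimension of the span. □

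**Lemma 4** *For each count vector $z$, let a finite list of bounded families be given, with positive weights summing to at most one. Let $0<\epsilon<1/2$. There is an estimator with the following property. Choose, for each $z$, a member $g^z$ of a listed family, and let $\pi(z)$ be the weight of that family. Then, for all $y$,*
$$\mathcal C_\delta(y)\le E_y\Big[|g^Z|-\sum_i\frac{y_i-Z_i}{2\epsilon}\log g_i^Z+\frac{r_S+\log\{1/\pi(Z)\}}\epsilon\Big],$$
*where $Z$ retains each event independently with probability $1-2\epsilon$.*

**Proof.** Split $y=Z+Z'+Z''$ with probabilities $1-2\epsilon,\epsilon,\epsilon$. For each family $\mathcal F_l$ listed for $Z$, apply Lemma 3 to $\epsilon\mathcal F_l$ and $Z'$, and call the result $\epsilon\widehat g_l(Z,Z')$. Apply Lemma 2 to these vectors and $Z''$, and call the result $\epsilon\widetilde\delta$. Set $\delta(y)=E_y\widetilde\delta$.

Let $l=l(Z)$ be the chosen family. By Jensen's inequality, (A.1) and Lemma 2,
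$$\begin{aligned}\mathcal C_\delta(y)&\le E_y\Big[|\widetilde\delta|-\epsilon^{-1}\sum_iZ_i''\log\widetilde\delta_i(Z,Z',Z''-e_i)\Big]\\&\le E_y\Big[|\widehat g_l|-\epsilon^{-1}\sum_iZ_i''\log\widehat g_{li}(Z,Z')+\epsilon^{-1}\log\{1/\pi(Z)\}\Big].\end{aligned}$$
By (A.1), $E_y[Z_i''\psi(Z,Z')]=E_y[Z_i'\psi(Z,Z'-e_i)]$. Make this replacement, apply Lemma 3, and use $E_y(Z'\mid Z)=(y-Z)/2$. □

The next two lemmas contain the main argument. Fix integers $d,K\ge1$ and $Q\ge2$.

A *string* is a vector $b\in\{0,\dots,Q^K-1\}^d$, with each coordinate written as $K$ digits in base $Q$. For $\tau\in\mathcal D=\{0,\dots,K\}^d$, the prefix $b[\tau]$ consists of the first $\tau_s$ digits of each $b_s$.

For $s\ne t$, the *cell* $(s,l;t,l')$ of $b$ is the set of strings that share the first $l$ digits of $b_s$ and the first $l'$ digits of $b_t$. Let $\xi$ be a measure on strings with total at most $V$, where $V\ge1$. A cell is *heavy* if its mass is at least one, and *light* otherwise.

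**Lemma 5** *For each string $b$ there are $\rho\in\mathcal D$ and weights $\gamma_{st}\ge0$ on unordered pairs such that:*

*(i) $\sum_{t\neq s}\gamma_{st}\le1$ for all $s$, with equality if $\rho_s>0$;*

*(ii) if $\gamma_{st}>0$, the cell $(s,\rho_s;t,\rho_t)$ of $b$ is heavy;*

*(iii) if $s\neq t$ and $\rho_s,\rho_t<K$, the cell $(s,\rho_s+1;t,\rho_t+1)$ of $b$ is light.*

*The pair $(\rho,\gamma)$ can be chosen from a finite set depending only on $d$ and $K$.*

**Proof.** We use the following theorem of Aharoni and Fleiner (2003). Suppose that each vertex of a finite hypergraph linearly orders its incident edges. Then there are nonnegative edge weights, with total at most one at each vertex, such that every edge has a vertex at which the edges weakly preferred to it have total weight one. Parallel edges are allowed, as one sees by adding a private vertex to each edge.

Take vertices $1,\dots,d$, with one edge between $s$ and $t$ for each heavy cell $(s,l;t,l')$ of $b$. Vertex $s$ prefers larger $l$, and ties are broken by a fixed rule. Let $\gamma_{st}$ be the total weight between $s$ and $t$. If the weight at $s$ is one, let $\rho_s$ be the least $l$ among its edges of positive weight. Otherwise put $\rho_s=0$.

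Claims (i) and (ii) follow, because shortening a prefix enlarges a cell. By the theorem, every heavy cell has $l\le\rho_s$ or $l'\le\rho_t$, which gives (iii). There are only finitely many possible graphs, and we fix one solution for each. □

A *code* $q$ specifies, for all $\tau,\sigma\in\mathcal D$, a probability distribution $q_{\tau\sigma}(\cdot\mid b[\sigma])$ on prefixes of depth $\tau$. With $\rho=\rho(b)$ from Lemma 5, put
$$\kappa(b,\tau,\sigma)=-\log q_{\tau\wedge\rho,\sigma}\big(b[\tau\wedge\rho]\mid b[\sigma]\big)\ge0 .$$
For $m\in[0,\infty)^{\mathcal D}$, draw independent $\mathrm{Poisson}(m_\tau)$ numbers of copies of each $\tau$. Let $p_\sigma(m)$ be the probability that their coordinatewise maximum is $\sigma$, where the empty maximum is $0$.

**Lemma 6** *There is a code such that $q_{\tau\sigma}(b[\tau]\mid b[\sigma])\ge1/2$ whenever $\tau\le\sigma$, and such that, for all $b$ and $m$,*
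$$\sum_{\tau,\sigma:\ \tau\not\le\sigma}m_\tau p_\sigma(m)\,\kappa(b,\tau,\sigma)\le\frac d{2e}\log V+\log Q+C(d,K).$$

**Proof.** Write $\omega_{\tau\sigma}=m_\tau p_\sigma(m)1\{\tau\not\le\sigma\}$. By the Stein-Chen identity, $\sum\omega_{\tau\sigma}$ is the expected number of copies that are not below the maximum of the others. It is therefore at most $d$.

Fix $m$ and $(\rho,\gamma)$. Let $B$ have any distribution on the strings to which Lemma 5 assigns $(\rho,\gamma)$. With $H$ denoting entropy, we first show that
$$\sum_{\tau,\sigma}\omega_{\tau\sigma}H(B[\tau\wedge\rho]\mid B[\sigma])\le\frac d{2e}\log V.\tag{A.2}$$

The fractional Shearer inequality (see Madiman and Tetali, 2010) states that
$$H(X_1,\dots,X_d\mid Y)\le\sum_{s<t}\gamma_{st}H(X_s,X_t\mid Y)$$
whenever each nonconstant $X_s$ receives total weight at least one. Let $h_{st}(l,l')$ be the joint entropy of the first $l\wedge\rho_s$ digits of $B_s$ and the first $l'\wedge\rho_t$ digits of $B_t$. By Lemma 5(i), and because conditioning reduces entropy,
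$$H(B[\tau\wedge\rho]\mid B[\sigma])\le\sum_{s<t}\gamma_{st}\{h_{st}(\tau_s\vee\sigma_s,\tau_t\vee\sigma_t)-h_{st}(\sigma_s,\sigma_t)\}.\tag{A.3}$$

Fix a pair with $\gamma_{st}>0$ and write $h=h_{st}$. At given depths there are at most $V$ heavy cells, so $h\le\log V$ by Lemma 5(ii). We can write
$$h(K,K)-h(l,l')=\sum_{i=l+1}^{K+1}\ \sum_{j=l'+1}^{K+1}\alpha_{ij},\qquad \alpha_{ij}\ge0,\qquad\sum_{i,j}\alpha_{ij}\le\log V .$$
Indeed, the $\alpha_{ij}$ are the mixed differences of the left side, extended by zero when an argument equals $K+1$. They are nonnegative by submodularity of entropy when $i,j\le K$, and by monotonicity otherwise.

Let $U_{ij}=\{\tau:\tau_s\ge i\text{ or }\tau_t\ge j\}$. The expression in braces in (A.3) equals $\sum_{i,j}\alpha_{ij}1\{\tau\in U_{ij},\ \sigma\notin U_{ij}\}$. The maximum of the copies lies outside $U_{ij}$ exactly when every copy does. The $\omega$-weighted sum of the braces is therefore
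$$\sum_{i,j}\alpha_{ij}\,m(U_{ij})e^{-m(U_{ij})}\le e^{-1}\log V .$$
Since $\sum_{s<t}\gamma_{st}\le d/2$, this proves (A.2).

Now consider the codes of the form $(q'+\text{uniform})/2$, where $q'$ is certain of the correct prefix when $\tau\le\sigma$. They form a compact convex set, on which $\kappa$ is convex, continuous and at most $\log(2Q^{Kd})$. For any distribution of $B$, take $q'$ to be its conditional laws. Then (A.2) gives
$$E\sum\omega_{\tau\sigma}\kappa(B,\tau,\sigma)\le\frac d{2e}\log V+d\log2 .$$
By the minimax theorem, one code satisfies this bound for every string with the given $(\rho,\gamma)$.

The attainable arrays $\omega$ form a bounded set. Choose within it a finite net of $\ell_1$-radius $1/(Kd)$. Average the codes just obtained over the net and over all $(\rho,\gamma)$. Averaging increases $\kappa$ by at most a constant depending on $d$ and $K$. Passing from the net to a general $\omega$ costs at most $\log Q+\log2$. □

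### A.2 Proof of Theorem 1

*Upper bounds.* We have $L_y(\mu(w))\ge\sum_sw_sL_y(\mu_s)-N$. Lemma 2 therefore gives $\mathcal P\le N+\log S$.

For the other bound, fix $w$ and put
$$v_s=\lceil Sw_s\rceil/S,\qquad \bar\mu=\sum_sv_s\mu_s,\qquad h_s=\mu_s/\bar\mu,\qquad g_0=\bar\mu\prod_s(h_s\vee1)^{v_s}.$$
Since $\sum_sv_s\le2$, there are at most $8^S$ possible vectors $v$. Since $\sum_sv_sh_s=1$ and $\log(h\vee1)\le h/e$, we have $|g_0|\le2e^{1/e}N\le3N$. Moreover,
$$\mu(w)=g_0\prod_s(h_s\vee1)^{-(v_s-w_s)}(h_s\wedge1)^{w_s}=g_0\prod_{j=1}^{2S}\phi_j^{\theta_j},$$
where $\theta_j\ge0$ and the vectors $\phi_j\in(0,1]^n$ depend only on $v$.

Define recursively $D_j=\lfloor|g_{j-1}|-|g_{j-1}\phi_j^{\theta_j}|\rfloor$ and $g_j=g_{j-1}\phi_j^{\theta_j'}$. Here $\theta_j'\le\theta_j$ is the least nonnegative exponent that lowers the total by exactly $D_j$. Each rounding leaves less than one extra unit of mass, and later factors cannot enlarge it. Thus $g=g_{2S}$ satisfies
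$$g\ge\mu(w),\qquad|g|\le|\mu(w)|+2S.\tag{A.4}$$

The vector $g$ is determined by $v$ and the nonnegative integers $D_j$, whose sum is at most $3N$. It therefore lies in a fixed set $\mathcal G$ of at most $8^S\{e(1+3N/(2S))\}^{2S}$ vectors. Lemma 2 and (A.4) give $\mathcal P\le7S+2S\log(1+N/S)$. Use this bound when $S\le N$, and the first bound otherwise, to obtain the stated order.

*Lower bounds.* Let $1\le k\le(S-1)/2$ and $kMm<N$. Take $k$ blocks of $M$ observations. Every candidate has mean $m$ throughout the blocks, with two exceptions for each block $l$. At its $j$th observation, candidate $2l-1$ has mean $m\exp(-T^j)$ and candidate $2l$ has mean $m\exp(-T^{M+1-j})$. One further observation brings each candidate's total to $N$.

Given positions $j_1,\dots,j_k$, take
$$w_{2l-1}=T^{-j_l-1/2},\qquad w_{2l}=T^{j_l-M-3/2},$$
and give the remaining weight to candidate $S$. At observation $j$ of block $l$, the average equals
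$$m\exp\{-T^{j-j_l-1/2}-T^{j_l-j-1/2}\}.$$
As $T\to\infty$, this tends to $m1\{j=j_l\}$. The last coordinate tends to $N-kMm$.

Let the true mean be this average, with independent uniform positions. In the limit, a block has no event with probability $e^{-m}$. The posterior mean on that block is then $m/M$, and its loss is $m\log M$. The Bayes risk is a sum over $y$ of nonnegative terms, which converge for every $y$ of positive limiting probability. Fatou's lemma gives
$$\mathcal R(S,N)\ge kme^{-m}\log M.\tag{A.5}$$
Choose $k=\min\{\lfloor(S-1)/2\rfloor,\lfloor N\rfloor\}$, $m=1/4$ and $M=\lfloor3N/k\rfloor$. The right side is then at least an absolute multiple of $S\log(1+N/S)$.

Finally, take $S$ observations. Let candidate $s$ have mean $1/2$ at observation $s$ and $e^{-T}$ at the others, and complete the totals as before. With the truth uniform over the candidates, the same argument gives $\mathcal R\ge\frac12e^{-1/2}\log S$. □

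### A.3 Proofs of Theorems 2 and 3

Put $d=S-1$ and $k=\lfloor d/2\rfloor$.

*Lower bounds.* We may assume $k\ge1$. For Theorem 2, use (A.5) with $m=1$ and $M=\lceil N/k\rceil-1$.

For Theorem 3, use the same blocks without the last observation. Generate $y$ as follows. Independently, each block is empty with probability $\eta$, and otherwise has one event at a uniform position. A block of the average can also be made to vanish in the limit, by giving its two candidates weight $T^{-1/2}$. Hence $\min_wL_y(\mu(w))\le|y|+o(1)$ as $T\to\infty$.

Condition on all blocks but one. Let $\delta_1,\dots,\delta_M$ be the predictions on that block when it is empty. Its contribution to $E\,\mathcal C_\delta(y)$ is at least
$$\sum_j\Big\{\eta\delta_j-\frac{1-\eta}M\log\delta_j\Big\}\ge(1-\eta)\{1+\log(\eta M)\}.$$
Since $E|y|=k(1-\eta)$, we get $\mathcal P\ge k(1-\eta)\log(\eta M)$. Take $\eta=1/\log N$.

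*Upper bounds.* Fix an integer $K\geq 1$ and $\epsilon\in(0,1/2)$. Put
$$V=SN+2,\qquad\Lambda=\log V,\qquad Q=\lceil V^{1/K}\rceil .$$
Implied constants depend only on $S$, $K$ and $\epsilon$, and $N$ is large.

*Step 1: ranks.* Let $\nu=\sum_s\mu_s$ and $a_{si}=\log(\nu_i/\mu_{si})>0$, so that $\mu_i(w)=\nu_i\exp(-\sum_sw_sa_{si})$.

For each $s$, let $\alpha_{s0}=\min_ia_{si}$. As long as possible, let $\alpha_{s,r+1}$ be the least number such that
$$\nu\{i:\alpha_{sr}<a_{si}\le\alpha_{s,r+1}\}\ge1.$$
There are at most $SN+1$ such levels. Round each $a_{si}$ down to a level, keeping the same symbol, and call the index of that level its rank $r_{si}$.

Fix $w$, and define $f_i=\nu_i\exp(-\sum_sw_sa_{si})$ with the rounded values. Before rounding, the $\nu$-mass strictly between consecutive levels, or above the last one, was less than one. The decrements of $e^{-w_sa}$ over these intervals sum to at most one. Therefore
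$$\mu(w)\le f\le\nu,\qquad|f|\le|\mu(w)|+S .$$

*Step 2: boxes.* Relabel the candidates so that $w_S\ge1/S$. Regard $r_i=(r_{1i},\dots,r_{di})$ as a string. Let $\xi$ be the image of $\nu$ under $i\mapsto r_i$, and take the code of Lemma 6.

Let $I=\{i:a_{Si}\le2S\Lambda\}$. For a vector of ranks $c$, define
$$A(c)=\{i\in I:r_i\le c\},\qquad\bar a_s(c)=\alpha_{s,c_s}\ \ (s\le d),\qquad\bar a_S(c)=2S\Lambda .$$
We also allow the symbol $c=\emptyset$, with $A(\emptyset)=\emptyset$.

Call observation $i$, and any event at it, *regular* if $i\in I$ and $w_sa_{si}\le2\Lambda$ for all $s\le d$. Irregular observations satisfy $f_i\le\nu_i/V^2$. If regular observations exist, they form $A(b)$, where $b_s$ is the largest rank with $w_s\alpha_{s,b_s}\le2\Lambda$. Otherwise $b$ will not be needed.

For $c\le b$, put $u_s(c)=\lfloor w_s\bar a_s(c)\rfloor$. This lies in $\mathcal U=\{0,\dots,\lfloor2S\Lambda\rfloor\}$, and
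$$0\le w_sa_{si}-u_s(c)\,a_{si}/\bar a_s(c)\le1\quad\text{whenever }a_{si}\le\bar a_s(c).\tag{A.6}$$

The *type* $\tau(i)\in\mathcal D$ of a regular observation records how many leading digits $r_{si}$ shares with $b_s$, for each $s\le d$. As $r_{si}\le b_s$, this number is nondecreasing in $r_{si}$.

*Step 3: a list that does not depend on $w$.* Given a count vector $z$, an entry of the list specifies:

- the candidate that is labelled $S$;
- a corner $x$, which is either $\emptyset$ or has $x_s$ equal to the $(j_s+1)$th largest $s$-rank among the events of $z$, for integers $j_s\ge0$;
- vectors $u\in\mathcal U^S$ and $\sigma\in\mathcal D$, with $\sigma=0$ if $x=\emptyset$;
- a power of two $F\in[1,2V]$.

Weights summing to at most one can be chosen with $\log(1/\pi)\le\sum_sj_s+O(\log\Lambda)$, where $j_s=0$ if $x=\emptyset$.

On $A(x)$, the members of the entry's family are
$$\nu_i\exp\Big\{-\sum_s\theta_sa_{si}/\bar a_s(x)\Big\},\qquad\theta_s\in[u_s,u_s+1].$$
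Off $A(x)$ they all equal one positive vector $G$. This is a bounded family.

To define $G$, draw $\tau'\in\mathcal D$, $s\le d$ and $u'\in\mathcal U^S$ independently and uniformly. Then draw a string $c$. Its prefix $c[\tau']$ has law $q_{\tau'\sigma}(\cdot\mid x[\sigma])$. The next digit of each coordinate, if there is one, is independent and uniform. All later digits are zero. From this draw we form two vectors.

The first vector is
$$P_i=\nu_i\exp\Big\{-\theta a_{si}-\sum_{t\le S,\ t\ne s}u_t'a_{ti}/\bar a_t(c)\Big\}$$
at those $i\in I\setminus A(x)$ with $r_{ti}\le c_t$ for all $t\le d$, $t\ne s$, and it is zero elsewhere. Here $\theta$ is the least number in $[0,1]$ for which $|P|\le e^SF$. If there is no such number, or if $c$ is not a vector of ranks, put $P=0$.

The second vector, $P'$, equals $\nu_i$ if $r_i$ lies in some light cell of $c$, and is zero elsewhere. Thus $|P'|=O(1)$.

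Taking expectations over the draw, set
$$G=\nu/V+E(P)/(2e^S)+E(P').$$

*Step 4: the entry that suits $w$.* Let $x$ be the coordinatewise maximum of the ranks of the regular events in $z$, or $\emptyset$ if there are none. Each $j_s$ can be taken to be at most the number $J(z)$ of irregular events. Let $\sigma$ be the maximum of the types of the regular events, so that $x[\sigma]=b[\sigma]$. Let $u=u(x)$, with any choice if $x=\emptyset$. Let $F$ be the least power of two not below $\max\{1,f(A(x)^c)\}$.

This family has a member $g^z$ that equals $f$ on $A(x)$, and
$$|g^z|\le f(A(x))+F/2+O(1)\le|\mu(w)|+O(1).$$
Put $\ell_i(z)=\log\{\mu_i(w)/g_i^z\}$. Then $\ell_i\le0$ on $A(x)$. The term $\nu/V$ gives $\ell_i\le\Lambda$ everywhere, and $\ell_i\le-\Lambda$ at irregular observations.

Now let $i\notin A(x)$ be regular, with type $\tau$. We claim that
$$\ell_i(z)\le\kappa(b,\tau,\sigma)+d\log Q+O(\log\Lambda).\tag{A.7}$$
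Consider the draw in which $\tau'=\tau\wedge\rho(b)$, the prefix and the next digits of $c$ agree with $b$, and $u'=u(c)$. Then $c\le b$. For any prescribed $s$, the negative log probability of this draw is at most the right side of (A.7). There are two cases.

Suppose first that $\tau_t\le\rho_t$ for all $t$ other than some $s$, and prescribe that $s$. For $t\ne s$, either $r_{ti}=b_t=c_t$, or $r_{ti}$ first differs from $b_t$ at digit $\tau_t+1$ and is smaller there. Hence $r_{ti}\le c_t$. By (A.6), the choice $\theta=w_s$ would give $P\le e^Sf$, with support off $A(x)$, and hence $|P|\le e^SF$. So $\theta\le w_s$, and $P_i\ge f_i$.

Suppose instead that $\tau_s>\rho_s$ and $\tau_t>\rho_t$ for two coordinates. Then $r_i$ lies in the cell $(s,\rho_s+1;t,\rho_t+1)$ of $b$, which is also a cell of $c$. It is light by Lemma 5(iii). So $P_i'=\nu_i\ge\mu_i(w)$. This proves (A.7).

If $r_i$ exceeds $x$ in only one coordinate $s$, we can do better. (By convention, $r_i$ exceeds $\emptyset$ in all $d$ coordinates.) Repeat the first case with $\tau'$ equal to $\tau$ except that $\tau'_s=0$. Then $\tau'\le\sigma$, and the first property in Lemma 6 gives
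$$\ell_i(z)\le d\log Q+O(\log\Lambda).\tag{A.8}$$

*Step 5: the criterion.* Let $\delta$ be the estimator of Lemma 4. Since $E_y(y-Z)=2\epsilon y$,
$$\mathcal C_\delta(y)-L_y(\mu(w))\le E_y\sum_i\frac{y_i-Z_i}{2\epsilon}\ell_i(Z)+\frac d\epsilon J(y)+O(\log\Lambda).$$
The irregular observations contribute at most $-\Lambda J(y)$ to the sum, which absorbs the second term for large $N$. Let $M(z)$ be the set of regular observations outside $A(x(z))$. Then
$$\mathcal C_\delta(y)-L_y(\mu(w))\le E_y\sum_{i\in M(Z)}\frac{y_i-Z_i}{2\epsilon}\ell_i(Z)+O(\log\Lambda).\tag{A.9}$$

By (A.1), the expectation in (A.9) equals
$$\frac1{1-2\epsilon}E_y\sum_iZ_i1\{i\in M(Z-e_i)\}\,\ell_i(Z-e_i).$$
An event is counted here only if it is the strict maximum, in some coordinate, among the regular events of $Z$. There are at most $d$ such events, and at most $k$ of them are strict maxima in two or more coordinates. Use $\ell_i\le\Lambda$ for these and (A.8) for the rest. This gives
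$$\mathcal P(S,N)\le\frac{k\Lambda+d^2\log Q}{1-2\epsilon}+O(\log\Lambda).$$

*Step 6: the risk.* Take expectations in (A.9), using Lemma 1. The vectors $Z$ and $y-Z$ are independent Poisson vectors with means $(1-2\epsilon)\mu$ and $2\epsilon\mu$. Hence
$$E\,\mathrm{KL}(\mu,\delta(y))-\mathrm{KL}(\mu,\mu(w))\le E\sum_{i\in M(Z)}\mu_i\ell_i(Z)+O(\log\Lambda).$$
The count in Step 5 and the Stein-Chen identity give $E\mu(M(Z))\le d/(1-2\epsilon)$.

Let $m_\tau$ be $1-2\epsilon$ times the $\mu$-mass of the regular observations of type $\tau$. Then $\sigma(Z)$ has law $p_\sigma(m)$. Also, $\kappa\geq0$, and $\kappa\le\log2$ when $\tau\le\sigma$. Thus (A.7) and Lemma 6 give
$$\mathcal R(S,N)\le\frac1{1-2\epsilon}\Big\{\frac d{2e}\log V+(d^2+1)\log Q\Big\}+O(\log\Lambda).\tag{A.10}$$

Finally, $\log Q/\log N\to1/K$. In the bounds of Steps 5 and 6, divide by $\log N$ and let $N\to\infty$. Then let $K\to\infty$ and $\epsilon\to0$. □

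### A.4 Proof of Theorem 4

For the lower bound, use the construction behind (A.5) with $k=\lfloor d/2\rfloor$, $m=1$ and $M=\lfloor\sqrt N\rfloor$. The true total tends to $N-k(M-1)$, which is permitted for large $N$.

For the upper bound, we use Lemma 4 with two lists, each receiving half of the weight. Let $\Delta=N-|\mu(w)|$.

*Large shortfall.* The first list consists of the single vectors $Ng/|g|$, for $g$ in the set $\mathcal G$ of Appendix A.2. With equal weights, the resulting excess risk over any of them is $O(\log N)$.

Suppose that $\Delta>9\sqrt N\log N$, and take $g$ from (A.4). For large $N$ we have $D=N-|g|\ge8\sqrt N\log N$, and
$$L_\mu(g)-L_\mu(Ng/|g|)=|\mu|\log\frac N{N-D}-D\ge\frac{D^2}{4N}-\frac{D\log N}{\sqrt N}\ge8\log^2N .$$
The excess risk over $\mu(w)$ is therefore negative.

*Small shortfall.* Suppose that $\Delta\le9\sqrt N\log N$. Let $v_s$ be the least integer power of two not below $\max(w_s,1/N)$, and put $\nu'=\sum_sv_s\mu_s$. Then
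$$\mu(w)\le\nu'\le2\sum_sw_s\mu_s+2\nu/N .$$
The nonnegative vector $\sum_sw_s\mu_s-\mu(w)$ has total $\Delta$, and $\mu(w)$ gives the irregular observations mass at most one. Their $\nu'$-mass is thus at most
$$2\Delta+2+2S\le W:=20\sqrt N\log N .$$
In particular, regular observations exist, because $|\nu'|\ge N$.

Let $x^0_s$ be the least rank with $\nu'\{i:r_{si}>x_s^0\}\le W$. Then $x^0\le b$. The restriction $\nu''$ of $\nu'$ to $\{i:r_i\not\le x^0\}$ has total at most $dW$. Both $x^0$ and $\nu''$ depend on $w$ only through $v$ and the labelling.

The second list is that of Step 3, with three changes:

- Each entry also specifies $v$, which adds $O(\log\Lambda)$ to $\log(1/\pi)$.
- The corner $x$ is replaced by $x\vee x^0$, where $\emptyset\vee x^0=x^0$.
- The measure $\xi$ and the vector $P'$ are formed from $\nu''$ in place of $\nu$.

In Step 4, keep the same $\sigma$. Since $x\le x\vee x^0\le b$, the new corner still has prefix $b[\sigma]$. Every regular observation outside the new box has $\nu''_i\ge\mu_i(w)$, so (A.7) still holds. The set $M(z)$ can only shrink.

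Lemma 6 now applies with $dW$ in place of $V$. This replaces the leading $\log V$ in (A.10) by $\log(dW)=\{1/2+o(1)\}\log N$, and we conclude as before. □

### A.5 Proof of Proposition 1

(i) Use the last construction of Appendix A.2. For large $T$, the first $S$ counts all vanish with probability at least $e^{-1}$, and the posterior over the candidates is then uniform. The posterior loss of any $\mu(w)$ is at least
$$\frac1S\sum_s\Big\{\frac{1-w_s}2(T-\log2)-\frac12\Big\}\ge\frac{T-\log2}4-\frac12 .$$
Let $T\to\infty$.

(ii) Use one block of Appendix A.2, with $m=N/M$ and without the last observation. The rescaled averages approach each of $Ne_1,\dots,Ne_M$. The argument for (A.5) gives a cost of at least $Ne^{-N}\log M$. Let $M\to\infty$.

(iii) Put $f_v=\sum_sv_s\mu_s$ and
$$W(y)=\int_{[0,\infty)^S}e^{-|f_v|}\prod_if_{vi}^{y_i}\,dv,\qquad\delta_i(y)=\frac{W(y+e_i)}{W(y)}.$$
By homogeneity, $|\delta(y)|=|y|+S$. The integral of the $v_s$-derivative of the integrand is nonpositive, so
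$$\sum_iy_i\mu_{si}/\delta_i(y-e_i)\le|\mu_s|.$$
Using $\log t\le t-1$, we obtain $\sum_iy_i\log\{f_{wi}/\delta_i(y-e_i)\}\le|f_w|-|y|$. Hence $\mathcal C_\delta(y)\le L_y(f_w)+S$, and Lemma 1 completes the proof. □
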